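# Pessimism Explores: The Sign of the Value Bonus in Online RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-incentivized preference optimization (VPO) fits a reward model by maximizing the log-likelihood of the preference data plus $\alpha$ times the optimal value. One takes $\alpha>0$ (optimism) to explore online and $\alpha<0$ (pessimism) to be cautious offline. Li and Yan (2025) showed that online VPO can stall for exponentially many rounds, and they redesigned its sampling and calibration. We ask what happens if one only reverses the sign. In their bandit model, we prove that the pessimistic algorithm explores efficiently, and we determine exactly how much pessimism is needed. Let $\beta$ be the KL coefficient, let $\pi_{\mathsf{cal}}$ be the calibration policy, and put $c=-\alpha\beta\min_a\pi_{\mathsf{cal}}(a)$. For a fixed number of actions, and allowing prefactors polynomial in $1/\beta$, the exponent of $T$ in the worst-case expected regret is $1$ for $c\le0$, is $1-c$ for $0<c<1$, and is $0$ for $c\ge1$. Moreover, one constant negative $\alpha$ gives regret of order $T^{\beta/(\beta+1)}$, with polynomial dependence on the other parameters and a convex program in each round. This improves on the $T^{(\beta+1)/(\beta+2)}$ guarantee of the redesigned optimistic algorithm.

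## 1 Introduction

Reinforcement learning with human feedback (RLHF) adapts a language model using comparisons between its responses (Christiano et al., 2017; Ouyang et al., 2022). A reward function is fitted to the comparisons, and the policy is trained to earn high reward while staying close to a reference model. Direct preference optimization (DPO) merges the two steps (Rafailov et al., 2023).

The treatment of uncertainty depends on how the data arrive. With a fixed dataset, the usual advice is to be pessimistic. When new comparisons can be requested, it is to be optimistic, since passive on-policy sampling can need exponentially many samples (Xie et al., 2025). VPO (Cen et al., 2025) expresses both recommendations in one formula: the optimal value is added to the log-likelihood online and subtracted from it offline. XPO (Xie et al., 2025) and SELM (Zhang et al., 2025) also use the positive sign. With the negative sign, the objective is DPO plus a supervised fine-tuning (SFT) loss (Cen et al., 2025; Liu et al., 2024).

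Li and Yan (2025) found a three-action example in which online VPO suffers linear regret for exponentially long, for every $\alpha>0$. They repaired the algorithm by comparing responses from consecutive policies and by updating the calibration policy. This gives regret of order $T^{(\beta+1)/(\beta+2)}$ with no exponential factor. It is the best such bound that we know of; see also the account in Chen et al. (2026).

Their example leaves out the half-line $\alpha<0$. *Can the offline objective, run online with no other change, explore?* We show that it can. Once the SFT term gives every action weight at least one, the policies cover the optimal policy at all times, with a coverage ratio whose mean is bounded independently of $\beta$. No smaller weight suffices, and we find the exact regret exponent below this threshold. With a weight proportional to the number of actions, the regret bound is polynomial in all parameters and grows more slowly in $T$ than that of Li and Yan for every $\beta>0$.

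Several other lines of work are related. Logarithmic KL-regularized regret is known for scalar feedback (Zhao et al., 2025; Ji et al., 2026). For preference feedback, greedy sampling has polylogarithmic regret with a factor exponential in $1/\beta$, which explicit confidence bonuses remove (Wu et al., 2025; Wang et al., 2026). Those results allow function approximation, which ours do not, but they keep the reward range constant. Chen et al. (2025) avoid exponential dependence on the reward range for reward maximization, using an optimistic method. Li, Oh and Li (2025) criticize the standard bonuses and construct other optimistic ones. Pang et al. (2024) study iterative DPO with a supervised term empirically. Log-barriers (Agarwal et al., 2021) and fictitious observations (Kveton et al., 2019) are known to prevent premature convergence in other settings, and the mechanism below is akin to both. We are not aware of an earlier regret analysis of online VPO with the pessimistic sign.

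## 2 Model set-up

**Preliminaries.** We use the bandit model of Li and Yan (2025). The action set $\mathcal A$ has size $A\ge2$. The reference policy $\pi_{\mathsf{ref}}$ and the calibration policy $\pi_{\mathsf{cal}}$ have full support, and $\mu=\min_a\pi_{\mathsf{cal}}(a)$. The horizon satisfies $T\ge2$. The letter $C$ denotes a universal constant whose value may change.

**Reward modeling.** The unknown reward is $r^\star\in[0,R]^{\mathcal A}$, where $R\ge1$ is known. In round $i$ the learner submits two actions $a_1^i,a_2^i$. For $f:\mathcal A\to\mathbb R$, write $D_if=f(a_1^i)-f(a_2^i)$. Given the pair and the past, the feedback $Y_i=\mathbb 1\{a_1^i\succ a_2^i\}$ is Bernoulli with mean $\sigma(D_ir^\star)$, where $\sigma(x)=1/(1+e^{-x})$. The log-likelihood $\ell_t$ and its gradient are given by

$$
\ell_t(r)=\sum_{i\le t}\big[Y_iD_ir-\log(1+e^{D_ir})\big],\qquad
\langle\nabla\ell_t(r),w\rangle=\sum_{i\le t}\big(Y_i-\sigma(D_ir)\big)D_iw. \tag{2.1}
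$$

We also write $\pi_{\mathsf{HF}}(a)\propto e^{r^\star(a)}$.

**RL fine-tuning.** The objective $J(\pi,r)=\langle\pi-\pi_{\mathsf{cal}},r\rangle-\beta\,\mathsf{KL}(\pi\|\pi_{\mathsf{ref}})$, with $\beta>0$, is maximized by $\pi_r(a)\propto\pi_{\mathsf{ref}}(a)e^{r(a)/\beta}$. Its maximum is

$$
J^\star(r)=\beta\log\sum_a\pi_{\mathsf{ref}}(a)e^{r(a)/\beta}-\langle\pi_{\mathsf{cal}},r\rangle
=-\beta\sum_a\pi_{\mathsf{cal}}(a)\log\frac{\pi_r(a)}{\pi_{\mathsf{ref}}(a)}. \tag{2.2}
$$

The function $J^\star$ is convex, with $\nabla J^\star(r)=\pi_r-\pi_{\mathsf{cal}}$. Both $J^\star$ and $\ell_t$ are shift-invariant, meaning that they do not change when a constant is added to $r$.

**Online RLHF.** Put $\pi^\star=\pi_{r^\star}$. The regret of the policies $\pi^{(1)},\pi^{(2)},\dots$ is

$$
\mathsf{Reg}(T)=\sum_{t\le T}\big[J(\pi^\star,r^\star)-J(\pi^{(t)},r^\star)\big]=\beta\sum_{t\le T}\mathsf{KL}(\pi^{(t)}\|\pi^\star).
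$$

## 3 Online RLHF with a signed value bonus

We study VPO with an arbitrary real coefficient.

> **Algorithm 1: VPO with coefficient $\alpha\in\mathbb R$.** For $t=1,2,\dots$:
>
> 1. Let $r^{(t)}$ maximize $F_t(r)=\ell_{t-1}(r)+\alpha J^\star(r)$ over $[0,R]^{\mathcal A}$, and set $\pi^{(t)}=\pi_{r^{(t)}}$.
> 2. Draw $a_1^t,a_2^t$ independently from $\pi^{(t)}$ and observe $Y_t$.

The first policy is computed from the empty dataset. Ties may be broken by any fixed rule based on past data. By (2.2),

$$
F_t(r)=\ell_{t-1}(r)+\sum_a\big(-\alpha\beta\pi_{\mathsf{cal}}(a)\big)\log\pi_r(a)+\text{const}.
$$

When $\alpha<0$, the sum is the log-likelihood of a supervised dataset that contains action $a$ with multiplicity $-\alpha\beta\pi_{\mathsf{cal}}(a)$. We therefore call

$$
c=-\alpha\beta\mu
$$

the *pseudo-count*. Optimism corresponds to $c<0$, and online DPO to $c=0$.

### 3.1 Inadequacy of optimism and of weak pessimism

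Proposition 1 of Li and Yan (2025) concerns one family of calibration policies on three actions. The same collapse of the policy occurs for every calibration policy of full support. The proof is in Appendix A.

**Proposition 1.** *Let $\alpha>0$, let $\pi_{\mathsf{ref}}$ be uniform, and suppose $\beta\log A<R\mu$. For every $T\le e^{R/\beta}/(4A)$, there is a reward $r^\star$ for which $\mathbb E\,\mathsf{Reg}(T)\ge RT/16$.*

A pseudo-count below one fails for a different reason: a rare run of misleading comparisons can hide a good action.

**Example 1.** Choose $a_0$ with $\pi_{\mathsf{cal}}(a_0)=\mu$, and another action $a_1$. Let $r^\star(a_0)=R$, and let all other rewards be zero. Let $\pi_{\mathsf{ref}}$ be proportional to $e^{-R/\beta}$ at $a_0$, to $1$ at $a_1$, and to $e^{-2R/\beta}/A$ elsewhere. Then $\pi^\star(a_0)=\pi^\star(a_1)$.

**Proposition 2.** *Let $0\le c<c_1<1$, $d_0=\log\frac{c_1}{c_1-c}$ and $m=\lceil c_1/\beta\rceil$. In Example 1, whenever $24(m+1)\le T\le e^{(R-d_0)/\beta}/8$,*

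$$
\mathbb E\,\mathsf{Reg}(T)\ge\frac{\beta T}{32}\,e^{-(R+1)m}.
$$

The proof is in Appendix B. For large $R$ and the largest admissible $T$, this bound is exponential in $1/\beta$.

### 3.2 Our approach: exploration by pessimism

We propose to run Algorithm 1 with $c\ge1$. Then $F_t$ is concave, so each update is a convex program.

Write $\gamma=-\alpha$. At an interior maximizer, (2.1) gives for each action $a$

$$
(\text{wins of }a\text{ predicted by }r^{(t)})=(\text{wins of }a\text{ observed})+\gamma\big(\pi_{\mathsf{cal}}(a)-\pi^{(t)}(a)\big).
$$

Under pessimism, an action that the policy neglects is credited with nearly $\gamma\pi_{\mathsf{cal}}(a)\ge c/\beta$ extra wins. Under optimism it loses wins instead. Pessimism about the optimal value thus acts as optimism about neglected actions.

This also suggests where the threshold lies. Informally, noise overcomes the credit and lowers an estimated reward by $x$ with probability at most about $e^{-cx/\beta}$. The action may then be ignored for about $e^{x/\beta}$ rounds. The two effects balance at $c=1$.

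## 4 Theoretical results

Let $a^\star$ be a most likely action under $\pi^\star$, and define the coverage ratio

$$
K=\sup_{t\ge1}\max_a\frac{\pi^\star(a)}{\pi^\star(a^\star)\,\pi^{(t)}(a)}.
$$

In particular, $\pi^{(t)}\ge\pi^\star/K$ pointwise for all $t$. Our first result bounds $K$ with no dependence on $\pi_{\mathsf{ref}}$ or on the horizon. The parameter $\beta$ enters only through $c$.

**Theorem 1.** *Let $c>0$. For every $\eta\in(0,1)$ and $y\ge1$,*

$$
\mathbb P\Big(K>\frac{y}{\eta\mu}\Big)\le e^{2A}\,y^{-(1+\frac1{2R})(1-\eta)c}.
$$

*This remains true if the pairs in Step 2 of Algorithm 1 are chosen by any other adaptive rule.*

To state the regret bound, put

$$
\Lambda=15A\log(RT),\qquad \Gamma_\varepsilon=\gamma+\Lambda+\Lambda/\varepsilon\quad(\varepsilon>0).
$$

Label two distinct actions $a,b$ as $a_+,a_-$ so that $r^\star(a_+)\ge r^\star(a_-)$, and define

$$
\Psi_\varepsilon(a,b)=(R+\log T)\left[\Gamma_\varepsilon+\min\left\{\Gamma_\varepsilon\frac{\pi_{\mathsf{HF}}(a_+)}{\pi_{\mathsf{HF}}(a_-)},\ \Gamma_\varepsilon^{\frac1{\beta+1}}\Big(T\frac{\pi_{\mathsf{ref}}(a_-)}{\pi_{\mathsf{ref}}(a_+)}\Big)^{\frac\beta{\beta+1}}\right\}\right].
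$$

**Theorem 2.** *Let $c>0$ and $\mathcal B=\sum_{a\ne a^\star}\Psi_\beta(a,a^\star)$. Algorithm 1 satisfies the following.*

*(a) If $c\ge4A$, then $\mathbb E\,\mathsf{Reg}(T)\le C\mathcal B/\mu$. If $c\ge4A+20\log T$, then $\mathsf{Reg}(T)\le C\mathcal B/\mu$ with probability at least $1-3T^{-10}$.*

*(b) For every $c>0$, $\ \mathbb E\,\mathsf{Reg}(T)\le CR^2e^{2A}\,T^{\max\{1-c,0\}}\,\mathcal B/\mu$.*

Both theorems are proved in Section 5. The minimum in $\Psi_\varepsilon$ has the same form as in Theorem 1 of Li and Yan (2025). Their bound also contains terms of order $\sqrt T$ and $\sum_t1/\alpha_t$, and the latter forces their coefficient $\alpha_t$ to grow polynomially. Neither term appears here.

Together with Section 3.1, Theorem 2 determines the effect of $\alpha$. Fix $\mathcal A$, $\pi_{\mathsf{cal}}$ and $c\in\mathbb R$, and run Algorithm 1 with $\alpha=-c/(\beta\mu)$. Call $\theta\ge0$ *attainable* if for every $R\ge1$ there is an $M<\infty$ such that

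$$
\mathbb E\,\mathsf{Reg}(T)\le M\beta^{-M}T^{\theta}\qquad\text{for all }\beta\in(0,1],\ T\ge2,\ \pi_{\mathsf{ref}}\text{ and }r^\star\in[0,R]^{\mathcal A}.
$$

Let $\theta(c)$ be the infimum of the attainable exponents.

**Theorem 3.** *For every $A\ge2$ and every calibration policy of full support,*

$$
\theta(c)=\begin{cases}1,&c\le0,\\ 1-c,&0<c<1,\\ 0,&c\ge1.\end{cases}
$$

*For $c\ge1$ and $\beta\le1$, the expected regret is $O(\beta^{-1}\log^2T)$, with a constant depending only on $A,\mu,c,R$.*

The proof is in Appendix D. One supervised copy of each action is thus exactly enough. For uniform $\pi_{\mathsf{cal}}$, the critical penalty is $\sum_a\log\pi(a)$, the penalty behind Laplace's add-one rule.

To control the dependence on $R$ as well, we use the condition introduced by Li and Yan (2025).

**Assumption 1.** There are $\kappa,\tau\ge1$ such that $\pi_{\mathsf{ref}}(b)\le\kappa\,\pi_{\mathsf{ref}}(a)$ whenever $\pi_{\mathsf{HF}}(a)\ge\tau\,\pi_{\mathsf{HF}}(b)$.

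**Proposition 3.** *Let Assumption 1 hold, let $\pi_{\mathsf{cal}}$ be uniform, and put $L=A^3(A+\log(RT))(R+\log T)$.*

*(a) With $\alpha=-4A^2/\beta$, for every $T\ge2$,*

$$
\mathbb E\,\mathsf{Reg}(T)\le CL\Big(1+\frac1\beta\Big)\min\Big\{e^R,\ \tau+(\kappa T)^{\frac\beta{\beta+1}}\Big\}.
$$

*With $\alpha=-A(4A+20\log T)/\beta$, the same bound holds for $\mathsf{Reg}(T)$ with probability at least $1-3T^{-10}$.*

*(b) If $\beta\le T^{-1/2}$ and $\alpha=-A(4A+20\log T)\sqrt T$, then $\mathsf{Reg}(T)\le CAL(\tau+\kappa^\beta)\sqrt T$ with probability at least $1-3T^{-10}$.*

This is also proved in Appendix D.

**Remark 1.** Under the same assumption, Li and Yan (2025, Proposition 3) obtain $(\tau+\kappa^\beta T^{(\beta+1)/(\beta+2)})\,\mathsf{poly}(A,R,\log T)$. Part (a) lowers the exponent of $T$ for every $\beta>0$. At $\beta=0.02$, it falls from about $0.505$ to about $0.02$. In particular, for $\beta<1$, removing the exponential factors does not require a rate slower than $\sqrt T$. The price is a factor $1+1/\beta$ and one more power of $A$ than in their proof. Part (b) covers very small $\beta$.

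**Remark 2.** The choice $\alpha=-4A^2/\beta$ does not involve $T$, $R$, $\kappa$ or $\tau$. The schedule of Li and Yan depends on $T$, $R$ and $\kappa$.

## 5 Proof of Theorems 1 and 2

Throughout, $\gamma=-\alpha>0$, and $v_t=r^\star-r^{(t)}$ is the amount by which the rewards are underestimated. Our only probabilistic tool is Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches the level $z$ with probability at most $1/z$.

### 5.1 Step 1: regret decomposition

As in Zhao et al. (2025), we use the fact that regularized regret is of second order in the reward error. Since $\pi^\star\propto\pi^{(t)}e^{v_t/\beta}$,

$$
\beta\,\mathsf{KL}(\pi^{(t)}\|\pi^\star)=\beta\log\big\langle\pi^{(t)},e^{v_t/\beta}\big\rangle-\langle\pi^{(t)},v_t\rangle\le\max_av_t(a)-\langle\pi^{(t)},v_t\rangle\le2R. \tag{5.1}
$$

Let $\phi_\varepsilon(x)=\min\{|x|,x^2/\varepsilon\}$ and $x_t(a)=v_t(a)-v_t(a^\star)$. The equality in (5.1) also holds with $x_t$ in place of $v_t$. Using $\log z\le z-1$ and $e^z-1-z\le\max\{1,e^z\}\min\{|z|,z^2\}$, we obtain

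$$
\beta\,\mathsf{KL}(\pi^{(t)}\|\pi^\star)\le\sum_{a\ne a^\star}\pi^{(t)}(a)\max\{1,e^{x_t(a)/\beta}\}\,\phi_\beta(x_t(a)).
$$

The definition of $K$ gives $1\le K\pi^{(t)}(a^\star)$ and

$$
e^{x_t(a)/\beta}=\frac{\pi^\star(a)\,\pi^{(t)}(a^\star)}{\pi^\star(a^\star)\,\pi^{(t)}(a)}\le K\pi^{(t)}(a^\star).
$$

For $a\ne b$, let $P_t(a,b)=2\pi^{(t)}(a)\pi^{(t)}(b)$ be the conditional probability of comparing $a$ with $b$ in round $t$. Then

$$
\mathsf{Reg}(T)\le K\sum_{a\ne a^\star}Z_\beta(a,a^\star),\qquad
Z_\varepsilon(a,b):=\sum_{t\le T}P_t(a,b)\,\phi_\varepsilon\big(v_t(a)-v_t(b)\big). \tag{5.2}
$$

It remains to bound $K$ and $Z_\varepsilon$.

### 5.2 Step 2: bounding the coverage ratio

We test the optimality of $r^{(t)}$ against a truncation of its own error, as in proofs of the maximum principle. Two lemmas are needed, and both are proved in Appendix C.

**Lemma 1.** *Let $F$ be differentiable and shift-invariant, and let $r$ maximize $F$ over $[0,R]^{\mathcal A}$. Let $r'\in[0,R]^{\mathcal A}$, and let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz. Then $\langle\nabla F(r),\varphi\circ(r'-r)\rangle\le0$.*

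**Lemma 2.** *Let $\lambda=1+1/(2R)$. If $Y$ is Bernoulli with mean $\sigma(\Delta)$ and $|d|\le2R$, then $\mathbb E\exp\{\lambda d(\sigma(\Delta-d)-Y)\}\le1$.*

Call $a$ *heavy* in round $t$ if $\pi^{(t)}(a)\ge\eta\pi_{\mathsf{cal}}(a)$. At least one action is heavy. Let $b_t$ maximize $v_t$ among the heavy actions, and put $U_t=\max_av_t(a)-v_t(b_t)$. For every $a$,

$$
\pi^{(t)}(a)=\pi^{(t)}(b_t)\,\frac{\pi^\star(a)}{\pi^\star(b_t)}\,e^{-(v_t(a)-v_t(b_t))/\beta}\ge\eta\mu\,\frac{\pi^\star(a)}{\pi^\star(a^\star)}\,e^{-U_t/\beta}.
$$

Hence $K\le(\eta\mu)^{-1}\exp(\sup_tU_t/\beta)$. We will prove that

$$
\mathbb P\Big(\sup_tU_t>x\Big)\le e^{2A-\nu x}\quad\text{for all }x\ge0,\qquad\text{where }\nu=\lambda(1-\eta)\gamma\mu. \tag{5.3}
$$

Theorem 1 follows by taking $x=\beta\log y$.

*A test direction on a fixed grid.* Set $h=(\log2)/\nu$, and suppose $U_t>x$. List the distinct values of $v_t$ that are at least $v_t(b_t)$ as $s_0<\dots<s_k$, where $k\le A-1$. Define $\varphi=0$ on $(-\infty,s_0]$ and

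$$
\varphi(s_j)=\varphi(s_{j-1})+h\lfloor(s_j-s_{j-1})/h\rfloor\qquad(1\le j\le k).
$$

Extend $\varphi$ linearly between these points and as a constant beyond $s_k$. This function is nondecreasing and $1$-Lipschitz. Each rounding loses less than $h$, so $w=\varphi\circ v_t$ belongs to the deterministic set

$$
\mathcal W=\big\{w\in\{0,h,2h,\dots\}^{\mathcal A}:\ x-(A-1)h\le\|w\|_\infty\le2R\big\}.
$$

Moreover, $w$ vanishes on every heavy action. Lemma 1, applied to $F_t$ with $r'=r^\star$, therefore gives

$$
\sum_{i<t}D_iw\,\big(\sigma(D_ir^\star-D_iv_t)-Y_i\big)\ \ge\ \gamma\langle\pi_{\mathsf{cal}}-\pi^{(t)},w\rangle\ \ge\ (1-\eta)\gamma\mu\|w\|_1.
$$

The number $D_iw$ lies between $0$ and $D_iv_t$. Since $\sigma$ is increasing, replacing $D_iv_t$ by $D_iw$ cannot decrease any summand on the left. Thus

$$
M_{t-1}(w):=\sum_{i<t}D_iw\,\big(\sigma(D_ir^\star-D_iw)-Y_i\big)\ \ge\ \nu\|w\|_1/\lambda. \tag{5.4}
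$$

The estimate $r^{(t)}$ now enters only through the grid point $w$.

*A union bound over the grid.* For each fixed $w\in\mathcal W$, Lemma 2 shows that $\exp(\lambda M_t(w))$ is a supermartingale, under any adaptive choice of pairs. So (5.4) holds for some $t$ with probability at most $e^{-\nu\|w\|_1}$.

To sum over $\mathcal W$, choose a coordinate at which $\|w\|_\infty$ is attained. Because $e^{-\nu h}=1/2$, the geometric series in that coordinate is at most $2e^{-\nu(x-(A-1)h)}=2^Ae^{-\nu x}$. The series in each other coordinate is at most $2$. The total is at most $A2^{2A-1}e^{-\nu x}\le e^{2A-\nu x}$. This proves (5.3) and Theorem 1. ∎

### 5.3 Step 3: bounding pairwise errors

Let $N_t(a,b)$ count the comparisons between $a$ and $b$ in the first $t$ rounds. The next lemma shows that the penalty shifts a fitted comparison probability by only $\gamma/N$ after $N$ comparisons.

**Lemma 3.** *With probability at least $1-T^{-10}$, the following holds for all $t\le T$ and all $a\ne b$ with $N=N_{t-1}(a,b)\ge1$. The probabilities $p=\sigma(r^\star(a)-r^\star(b))$ and $\hat p=\sigma(r^{(t)}(a)-r^{(t)}(b))$ satisfy*

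$$
|\hat p-p|\le2\sqrt{\frac{p\Lambda}{N}}+\frac{\gamma+\Lambda}{N}. \tag{5.5}
$$

We then follow the idea of Li and Yan (2025, Lemmas 3 and 4). Either the reward gap of a pair is small enough to be estimated, or the worse action soon becomes rare.

**Lemma 4.** *Fix $\varepsilon>0$. With probability at least $1-2T^{-10}$, we have $Z_\varepsilon(a,b)\le C\Psi_\varepsilon(a,b)$ for all $a\ne b$.*

Both proofs are in Appendix C.

### 5.4 Step 4: combining the bounds

By (5.1), (5.2) and Lemma 4, with probability at least $1-2T^{-10}$,

$$
\mathsf{Reg}(T)\le\min\{2RT,\ CK\mathcal B\}. \tag{5.6}
$$

The complementary event contributes at most $4RT^{-9}$ to the expectation. This can be absorbed, since $\mathcal B\ge2R$.

For part (a), take $\eta=1/2$ in Theorem 1 to get $\mathbb P(K>2y/\mu)\le e^{2A}y^{-c/2}$. If $c\ge4A$, this is at most $(e/y)^{2A}$, and integration gives $\mathbb EK\le8/\mu$. If $c\ge4A+20\log T$, then $\mathbb P(K>2e/\mu)\le T^{-10}$. Both claims now follow from (5.6).

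For part (b), take $\eta=1/(6R)$, so that $\lambda(1-\eta)\ge1+1/(4R)$. Put $s=\min\{c,1\}$ and $X=\mu K/(6R)$. Theorem 1 gives

$$
\mathbb P(X^s>z)\le e^{2A}z^{-1-1/(4R)}\qquad(z\ge1).
$$

Hence $\mathbb EX^s\le5Re^{2A}$, and so $\mathbb EK^s\le30R^2e^{2A}/\mu$. The right side of (5.6) is at most $(2RT)^{1-s}(CK\mathcal B)^s\le CT^{1-s}K^s\mathcal B$. Taking expectations completes the proof. ∎

## 6 Discussion

In the bandit model, on-policy sampling with a fixed calibration policy explores efficiently once the value bonus has the sign usually reserved for offline learning. The required strength is exactly one pseudo-count per action.

Two limitations remain. First, our bound at $c=1$ contains the factor $e^{2A}$, and we obtain polynomial dependence on $A$ by taking $c$ of order $A$. We do not know whether a constant pseudo-count gives polynomial dependence on $A$.

Second, Lemma 1 uses the freedom to move the rewards of different actions separately, and the results can fail without it. Take the actions $-1,0,1$ and the linear class $r_\vartheta(a)=R/2+\vartheta a$ with $|\vartheta|\le R/2$. Let $\beta$ be small, let $\pi_{\mathsf{cal}}$ be uniform, and let $\pi_{\mathsf{ref}}(\pm1)=e^{-R/(4\beta)}$. Then $J^\star$ is even and strictly convex in $\vartheta$, so pessimism selects $\vartheta=0$ until two distinct actions are compared. If the true parameter is $R/2$, this costs at least $R/4$ per round for exponentially many rounds. It would be useful to know which reward classes and calibration policies admit an analogue of Theorem 1.

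## Appendix A. Proof of Proposition 1

Call round $t$ *blank* if every earlier round compared an action with itself. In a blank round $\ell_{t-1}$ is constant, so $r^{(t)}$ maximizes $J^\star$. Since $J^\star$ is strictly convex in each coordinate, $r^{(t)}=R\mathbb 1_S$ for some $S\subseteq\mathcal A$.

If $S$ is empty or $|S|\ge2$, then $J^\star(R\mathbb 1_S)\le R-2R\mu$. A singleton of calibration mass $\mu$ has value at least $R-R\mu-\beta\log A$, which is larger. So $S$ is a singleton, and

$$
\pi^{(t)}(S)\ge1-Ae^{-R/\beta}\ge1-\frac1{4T}.
$$

A blank round is therefore followed by another with probability at least $1-1/(2T)$. The expected number of blank rounds up to $T$ is thus at least $T/2$.

The feedback on a self-comparison is a fair coin, so the law of the blank rounds and their policies does not depend on $r^\star$. Hence there is an action $a$, chosen without reference to $r^\star$, such that the expected number of blank rounds with $S\ne\{a\}$ is at least $T/4$. Set $r^\star=R\mathbb 1_{\{a\}}$. In each such round, comparison with the point mass at $a$ shows that the regret is at least

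$$
R-\beta\log A-R\pi^{(t)}(a)\ge R-R/2-R/4=R/4.\qquad∎
$$

## Appendix B. Proof of Proposition 2

Put $\delta=e^{-(R-d_0)/\beta}$, so that $\delta\le1/(8T)$. For every $r\in[0,R]^{\mathcal A}$, the actions outside $\{a_0,a_1\}$ have total $\pi_r$-mass at most $e^{-R/\beta}\le\delta$.

Draw in advance the outcomes of the successive comparisons between $a_0$ and $a_1$. Let $\mathcal E$ be the event that $a_0$ loses the first $m$ of them. Then $\mathbb P(\mathcal E)=(1+e^R)^{-m}\ge e^{-(R+1)m}$. We condition on $\mathcal E$. Given the past, each pair is still drawn from $\pi^{(t)}\otimes\pi^{(t)}$.

Let $S$ be the first round in which one of the following happens:

- an action outside $\{a_0,a_1\}$ is drawn;
- $a_0$ is drawn after $m$ comparisons between $a_0$ and $a_1$ have been completed.

Suppose $t\le S$ and these $m$ comparisons are complete. Put $d=r^{(t)}(a_0)-r^{(t)}(a_1)$. If $d>0$, then $r^{(t)}(a_0)>0$, so optimality gives

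$$
0\le\partial_{a_0}F_t(r^{(t)})=-m\sigma(d)-\alpha\big(\mu-\pi^{(t)}(a_0)\big)\le-m\sigma(d)+c/\beta.
$$

Thus $\sigma(d)\le c/c_1$, which implies $d\le d_0$. The last inequality is also true when $d\le0$. Therefore $\pi^{(t)}(a_0)\le e^{(d-R)/\beta}\le\delta$.

It follows that, given $S\ge t$ and the past, $S=t$ with probability at most $4\delta\le1/(2T)$. Hence $\mathbb E[\min\{S,T\}\mid\mathcal E]\ge T/2$.

Call a round $t\le\min\{S,T\}$ *balanced* if $\pi^{(t)}(a_0)$ and $\pi^{(t)}(a_1)$ are both at most $3/4$. Their sum is at least $7/8$, so a balanced round compares $a_0$ with $a_1$ with probability at least $2\cdot\frac34\cdot\frac18>\frac16$. At most $m+1$ such comparisons occur up to round $S$. The expected number of balanced rounds is therefore at most $6(m+1)\le T/4$.

In each remaining round up to $\min\{S,T\}$, one of $a_0,a_1$ has probability above $3/4$ under $\pi^{(t)}$ and at most $1/2$ under $\pi^\star$. By Pinsker's inequality, that round has regret at least $\beta/8$. So $\mathbb E[\mathsf{Reg}(T)\mid\mathcal E]\ge\beta T/32$. Multiplying by $\mathbb P(\mathcal E)$ finishes the proof. ∎

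## Appendix C. Proof of auxiliary lemmas

### C.1 Proof of Lemma 1

Let $w=\varphi\circ(r'-r)-\varphi(0)$. Each $w(a)$ lies between $0$ and $r'(a)-r(a)$. Hence $r+sw\in[0,R]^{\mathcal A}$ for $s\in[0,1]$, and so $\langle\nabla F(r),w\rangle\le0$. By shift-invariance, adding the constant $\varphi(0)$ to $w$ does not change this inner product. ∎

### C.2 Proof of Lemma 2

The exponent is unchanged under $(\Delta,d,Y)\mapsto(-\Delta,-d,1-Y)$, so we may assume $d\ge0$. Put $z=\Delta-d$ and $u=d/(2R)\le1$. Since $\log\mathbb Ee^{-\lambda dY}=-\int_{\Delta-\lambda d}^{\Delta}\sigma(s)\,ds$, the logarithm of the expectation in the lemma is

$$
-\int_{-u}^{d}\big(\sigma(z+s)-\sigma(z)\big)\,ds.
$$

From $|\sigma''|\le\sigma'$ we get $e^{-|s|}\le\sigma'(z+s)/\sigma'(z)\le e^{|s|}$. Integrating gives $\sigma(z+s)-\sigma(z)\ge\sigma'(z)(1-e^{-s})$ for every real $s$. Finally,

$$
\int_{-u}^d(1-e^{-s})\,ds=(e^{-d}-1+d)-(e^u-1-u)\ge\frac{d^2}{2+d}-u^2\ge\frac{d^2}{4R}-\frac{d^2}{4R^2}\ge0.
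$$

Here we used $e^{-d}\ge(2-d)/(2+d)$, and $e^u\le1+u+u^2$ on $[0,1]$. ∎

### C.3 Proof of Lemma 3

Let $\tilde r$ maximize $\ell_{t-1}$ over $[0,R]^{\mathcal A}$, and put $\tilde p=\sigma(\tilde r(a)-\tilde r(b))$.

*The effect of the penalty.* We first show that, deterministically,

$$
|\hat p-\tilde p|\le\gamma/N. \tag{C.1}
$$

Let $g=\tilde r-r^{(t)}$. We may assume $g(a)\ne g(b)$. Let $w$ be $g$ clipped to the interval with endpoints $g(a)$ and $g(b)$. Then $w$ is a nondecreasing $1$-Lipschitz function of $g$, and $-w$ is such a function of $-g$. Lemma 1 gives $\langle\nabla F_t(r^{(t)}),w\rangle\le0$ and $\langle\nabla\ell_{t-1}(\tilde r),-w\rangle\le0$. Adding these inequalities yields

$$
\sum_{i<t}D_iw\,\big(\sigma(D_i\tilde r)-\sigma(D_ir^{(t)})\big)\le\gamma\langle\pi^{(t)}-\pi_{\mathsf{cal}},w\rangle\le\gamma\,|g(a)-g(b)|.
$$

Every summand on the left is nonnegative. The comparisons between $a$ and $b$ contribute $N|g(a)-g(b)|\,|\hat p-\tilde p|$. This proves (C.1).

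*The effect of noise.* We use the standard Hellinger argument for maximum likelihood (see Zhang, 2006). Let $\mathcal N\subset[0,R]^{\mathcal A}$ be a $(1/T)$-net in the sup norm with $|\mathcal N|\le(RT)^A$. Put

$$
H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\qquad H_i^2(r)=H^2\big(\sigma(D_ir^\star),\sigma(D_ir)\big).
$$

The square root of the likelihood ratio of $r$ to $r^\star$ in round $i$ has conditional mean $1-H_i^2(r)/2$. Therefore $\exp\{\frac12[\ell_t(r)-\ell_t(r^\star)+\sum_{i\le t}H_i^2(r)]\}$ is a supermartingale. With probability at least $1-T^{-10}$, for all $t$ and all $r\in\mathcal N$,

$$
\sum_{i<t}H_i^2(r)\le\ell_{t-1}(r^\star)-\ell_{t-1}(r)+2A\log(RT)+20\log T.
$$

On this event, choose $r\in\mathcal N$ within $1/T$ of $\tilde r$, and let $q=\sigma(r(a)-r(b))$. For $t\le T$ we have $\ell_{t-1}(r)\ge\ell_{t-1}(\tilde r)-2\ge\ell_{t-1}(r^\star)-2$ and $|q-\tilde p|\le1/N$. Hence

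$$
N(\sqrt q-\sqrt p)^2\le2+2A\log(RT)+20\log T\le\Lambda-1.
$$

It follows that $|q-p|\le2\sqrt{p\Lambda/N}+(\Lambda-1)/N$. Combining this with $|q-\tilde p|\le1/N$ and (C.1) gives (5.5). ∎

### C.4 Proof of Lemma 4

We suppress the pair from the notation, and write $\bar N_t=\sum_{i\le t}P_i$ and $\Gamma=\Gamma_\varepsilon$. The process $\exp(\bar N_t/2-N_t)$ is a supermartingale. So with probability at least $1-T^{-10}$, we have $N_t\ge\bar N_t/2-\log(A^2T^{10})$ for all pairs and all $t$. Since $P_t\le1/2$ and $\frac14+\log(A^2T^{10})\le\Lambda$, this gives

$$
\bar N_t\ge4\Lambda\quad\Longrightarrow\quad N_{t-1}\ge\bar N_t/4. \tag{C.2}
$$

We work on this event and on the event of Lemma 3. Put

$$
\Delta=r^\star(a_+)-r^\star(a_-),\qquad p=\sigma(-\Delta)\le\tfrac12,\qquad \hat p_t=\sigma\big(r^{(t)}(a_-)-r^{(t)}(a_+)\big).
$$

For any $n>0$, the rounds with $\bar N_t\le n$ contribute at most $2Rn$ to $Z_\varepsilon$.

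*A bound in terms of $\pi_{\mathsf{HF}}$.* Suppose $\bar N_t>128\Gamma/p$. Then $N:=N_{t-1}\ge32\Gamma/p$ by (C.2), and (5.5) gives $|\hat p_t-p|\le p/2$. On $[p/2,3p/2]$, the derivative of $\sigma^{-1}$ is at most $8/(3p)$. Therefore

$$
|v_t(a_+)-v_t(a_-)|\le6\sqrt{\frac{\Lambda}{pN}}+\frac{3(\gamma+\Lambda)}{pN}.
$$

For $x,y\ge0$ we have $\phi_\varepsilon(x+y)\le4x^2/\varepsilon+2y$. Thus

$$
\phi_\varepsilon\big(v_t(a_+)-v_t(a_-)\big)\le\frac{144\,\Gamma}{pN}\le\frac{576\,\Gamma}{p\bar N_t}.
$$

In these rounds $\bar N_{t-1}\ge1$, so the sum of $P_t/\bar N_t\le\log(\bar N_t/\bar N_{t-1})$ over them is at most $\log T$. Adding the earlier rounds and using $1/p\le2e^\Delta$, we obtain

$$
Z_\varepsilon\le C(R+\log T)\,\Gamma e^\Delta. \tag{C.3}
$$

*A bound in terms of $\pi_{\mathsf{ref}}$.* Let $\rho=\pi_{\mathsf{ref}}(a_-)/\pi_{\mathsf{ref}}(a_+)$ and

$$
n=\max\big\{\Gamma,\ \Gamma^{\frac1{\beta+1}}(T\rho)^{\frac\beta{\beta+1}}\big\},\qquad\text{so that}\qquad\rho(\Gamma/n)^{1/\beta}\le n/T.
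$$

If $\Gamma e^\Delta\le8n$, then (C.3) already proves the lemma. Otherwise $p\le\Gamma/(8n)$, and it suffices to show that $Z_\varepsilon\le CRn$.

The rounds with $\bar N_t\le32n$ contribute at most $64Rn$. In every other round, $N_{t-1}\ge8n$, and (5.5) gives

$$
\hat p_t\le2p+\frac{2\Gamma}{N_{t-1}}\le\frac{\Gamma}{2n}\le\frac12.
$$

Consequently,

$$
P_t\le2\,\frac{\pi^{(t)}(a_-)}{\pi^{(t)}(a_+)}=2\rho\Big(\frac{\hat p_t}{1-\hat p_t}\Big)^{1/\beta}\le2\rho\Big(\frac\Gamma n\Big)^{1/\beta}\le\frac{2n}T.
$$

These rounds contribute at most $4Rn$ in total. ∎

## Appendix D. Proof of Theorem 3 and Proposition 3

**Theorem 3.** By (5.1), $\theta(c)\le1$ for all $c$. For $c>0$ and $\beta\le1$,

$$
\mathcal B\le2Ae^R(R+\log T)\,\frac{c/\mu+2\Lambda}{\beta}.
$$

Theorem 2(b) therefore gives $\theta(c)\le\max\{1-c,0\}$, as well as the stated bound for $c\ge1$.

For $c<0$, apply Proposition 1 with $R=1$ and $T=\lfloor e^{1/\beta}/(4A)\rfloor$. For every $\theta<1$, the ratio $\mathbb E\,\mathsf{Reg}(T)/T^\theta$ grows exponentially in $1/\beta$ as $\beta\to0$. So $\theta$ is not attainable.

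For $0\le c<1$, let $0\le\theta<1-c$. Choose $c_1\in(c,1-\theta)$, and then $R$ so large that

$$
\xi:=(1-\theta)(R-d_0)-c_1(R+1)>0.
$$

Take $T=\lfloor e^{(R-d_0)/\beta}/8\rfloor$. For small $\beta$, Proposition 2 applies and gives $\mathbb E\,\mathsf{Reg}(T)/T^\theta\ge C^{-1}\beta e^{-R}e^{\xi/\beta}$. Again $\theta$ is not attainable. ∎

**Proposition 3.** By Assumption 1, every pair satisfies $\pi_{\mathsf{HF}}(a_+)/\pi_{\mathsf{HF}}(a_-)<\tau$ or $\pi_{\mathsf{ref}}(a_-)/\pi_{\mathsf{ref}}(a_+)\le\kappa$. The first ratio is also at most $e^R$, and $\Gamma_\varepsilon\ge1$. Hence

$$
\Psi_\varepsilon(a,b)\le2(R+\log T)\,\Gamma_\varepsilon\min\big\{e^R,\ \tau+(\kappa T)^{\frac\beta{\beta+1}}\big\}. \tag{D.1}
$$

In part (a), $\mu=1/A$, and the two choices of $\alpha$ give $c=4A$ and $c=4A+20\log T$. In both cases $\Gamma_\beta\le C(1+1/\beta)A(A+\log(RT))$. Theorem 2(a) and (D.1) give the claims.

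In part (b), take $\varepsilon=T^{-1/2}$ and $\eta=1/2$. By (5.3), $\sup_tU_t\le\varepsilon$ with probability at least $1-T^{-10}$. We also have $\pi^{(t)}(b_t)\ge1/(2A)$ and $|x|\le\varepsilon+\phi_\varepsilon(x)$. So on this event, (5.1) bounds the regret of round $t$ by

$$
U_t+\sum_a\pi^{(t)}(a)\,|v_t(b_t)-v_t(a)|\le2\varepsilon+A\sum_{a\ne b_t}P_t(a,b_t)\,\phi_\varepsilon\big(v_t(a)-v_t(b_t)\big).
$$

Summing over $t$ gives $\mathsf{Reg}(T)\le2\sqrt T+A\sum_{\{a,b\}}Z_\varepsilon(a,b)$. Now apply Lemma 4 and (D.1), noting that $\Gamma_\varepsilon\le CA(A+\log(RT))\sqrt T$ and $(\kappa T)^{\beta/(\beta+1)}\le\kappa^\beta T^{1/\sqrt T}\le3\kappa^\beta$. ∎
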